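# An Asymptotically Sharp Step Count for the Nearest Point Algorithm under an Angle Condition, with Applications to Positive Linear Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be the convex cone generated by a set $E\subset\mathbb R^n$, and let $q$ lie at distance $d$ from $K$. For finite $E$, Wilhelmsen's algorithm finds the nearest point of $K$ to $q$ in finitely many cycles. Suppose that in every cycle the new generator $e$ and the residual $\eta$ satisfy $\langle\eta,e\rangle\ge\rho\|e\|(\|\eta\|^2-d^2)^{1/2}$, with $0<\rho\le1$ fixed. We show that the algorithm then reaches the exact nearest point within
$$N^*\bigl(1+2\rho^{-2}\ln(1/\rho)\bigr)$$
cycles, where $N^*\le n$ is the number of generators in the answer. The set $E$ may be infinite. The constant 2 is best possible as $\rho\to0$ and $n/\ln(1/\rho)\to\infty$.

The result is applied to the selection rules of Lawson–Hanson and Wolfe, and to positive representations of an integral on a finite-dimensional space of integrable functions.

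*Key words and phrases.* Convex cone, nearest point, nonnegative least squares, finite termination, positive linear approximation, cubature.

## 1. Introduction

Let $E$ be a subset of $\mathbb R^n$, and let $K$ be the cone of finite nonnegative combinations of its members. Given $q\in\mathbb R^n$, write $p$ for the point nearest to $q$ in the closure of $K$, and put $d=\|q-p\|$.

When $E$ has $N<\infty$ members, the algorithm of Wilhelmsen [17, Theorem 2] expresses $p$, after finitely many cycles, as a positive combination of $N^*\le n$ of them. The method is essentially that of Lawson and Hanson [12], and is the conical form of Wolfe's [18]. The proof of finiteness is that no set of generators can recur. It gives only the bound $\sum_{k\le n}\binom Nk$, and it gives nothing for infinite $E$.

In cycle $j$ the algorithm holds a point $p_j\in K$ and adjoins a generator $e_j^*$. Put
$$\eta_j=q-p_j,\qquad g_j=(\|\eta_j\|^2-d^2)^{1/2}.$$
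We consider runs which satisfy, for a fixed $\rho\in(0,1]$,
$$\langle\eta_j,e_j^*\rangle\ge\rho\,g_j\,\|e_j^*\|\qquad\text{in every cycle.}\tag{1}$$
If $q\in K$, this says that the angle between $\eta_j$ and $e_j^*$ has cosine at least $\rho$. The usual *greedy rule*, which maximizes $\langle\eta_j,e\rangle$, satisfies (1) with an explicit $\rho$ if $E$ is finite, or if $E$ is compact and $q$ is interior to $K$. It needs no knowledge of $d$ or $\rho$.

Our main result, Theorem 2, is that under (1) the unmodified algorithm stops at $p$ within $N^*(1+\psi(\rho))$ cycles, where $\psi(1)=0$ and otherwise
$$\psi(\rho)=\frac{\ln\rho^2}{\ln(1-\rho^2)}\le 2\rho^{-2}\ln(1/\rho).\tag{2}$$
Apart from $\rho$, the bound involves only the size of the answer. For $n$ large compared with $\ln(1/\rho)$, it is attained asymptotically as $\rho\to0$ (Theorem 4). For $n\ge2\psi(\rho)+2$, its order is attained by the greedy rule (Theorem 5).

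Most earlier estimates for this algorithm count the cycles needed for a prescribed accuracy. See Chakrabarty, Jain and Kothari [3] and Lacoste-Julien and Jaggi [11]. The best bound for exact termination known to us is due to Fujishige, Kitahara and Végh [8]. Let $A$ be the $n\times N$ matrix of generators, of rank $n$, and let $\kappa$ be the circuit imbalance defined in Section 2. For their version of the greedy rule they obtain
$$O\bigl(N^2n^2\kappa^2\|A\|^2\log(N+\kappa)\bigr)$$
linear steps. With $R=\max\|e\|\le\|A\|$, Theorem 2 gives
$$O\bigl(n^4\kappa^2R^2\log(n+\kappa)\bigr).\tag{3}$$
For the complete directed graph on $n$ nodes, this lowers $n^7\log n$ to $n^4\log n$. For Wolfe's algorithm on a polytope, suitably started, we bound the time to exact termination by the dimension and the same condition number that governs the convergence rate in [11], uniformly in $q$.

These bounds are not polynomial in the length of the input. For the greedy rule they cannot be, by the exponential examples of Disser and Mosis [7], which followed those of De Loera, Haddock and Rademacher [6] for another rule. We make no claim against general methods of a different kind, such as strongly polynomial linear programming (see [14]). All arithmetic is assumed exact.

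Section 2 collects background. Section 3 recalls the algorithm and explains the idea of the count, which is carried out in Section 4. Section 5 treats positive linear approximation, and Section 6 contains the examples that show sharpness.

## 2. Background and Preliminaries

The circuit imbalance $\kappa$ is the largest ratio, in absolute value, of two nonzero entries in a nonzero vector of minimal support in the kernel of $(A\mid -I)$. The version of the algorithm studied in [8] makes a line search along the new generator before it projects.

**Theorem 1** (Fujishige, Kitahara and Végh [8, Theorem 4.1]). *If $A$ has rank $n$, then that version, started at the origin and using the greedy rule, terminates after $O(N^2n^2\kappa^2\|A\|^2\log(N+\kappa))$ major and minor cycles.*

Its proof shows that at regular intervals some further generator becomes permanent. We too shall single out the generators that never leave, although our estimate is of a different kind.

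Call a linearly independent set $S\subset E$, possibly empty, a *corral* if the point $s$ of $\operatorname{span}S$ nearest to $q$ has all its coefficients positive. For a corral put $\eta=q-s$ and $g=(\|\eta\|^2-d^2)^{1/2}$. The following properties are known in substance from the theory of linear convergence [8], [10], [11], [16].

*Property P1.* The conditions $s=p$, $g=0$, and $\langle\eta,e\rangle\le0$ for all $e\in E$ are equivalent. Moreover, with $w=p-s$, expansion of $d^2=\|\eta-w\|^2$ gives
$$\langle\eta,w\rangle=\tfrac12(g^2+\|w\|^2)\ge g\|w\|.$$

*Property P2.* Let $E$ be finite, with a nonzero member. Let $H$ be the least constant such that $\sum|v_i|\le H\|\sum v_ie_i\|$ for all real $v_i$ and linearly independent $e_i\in E$. If $g>0$, then $\max_{e\in E}\langle\eta,e\rangle\ge g/H$.

Indeed, by Carathéodory's theorem $w$ is a nonnegative combination of independent members of $E\cup(-S)$. The coefficients have sum at most $H\|w\|$, and $\eta\perp S$. Now apply P1.

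*Property P3.* Suppose $\operatorname{conv}(E\cup\{0\})$ contains a closed ball of radius $r>0$ about $\tau q$ for some $\tau\ge0$. Then $d=0$, and if $g>0$ some $e\in E$ has $\langle\eta,e\rangle\ge rg$. Such a ball exists whenever $q$ is interior to $K$.

The inequality holds because $\langle\eta,\tau q+r\eta/\|\eta\|\rangle=\tau\|\eta\|^2+r\|\eta\|$. For the last assertion, surround $q$ by a simplex in $K$ and shrink it toward the origin.

For a finite set $V$ with at least two points, the *facial distance* $\sigma$ is the least distance between a nonempty proper face $G$ of $\operatorname{conv}V$ and $\operatorname{conv}(V\setminus G)$. Peña and Rodríguez [16] showed that it equals the pyramidal width of [11].

*Property P4.* Let $S\subset V$, $x\in\operatorname{conv}S$, $y\in\operatorname{conv}V$ and $y\ne x$. Then $y-x$ is a positive multiple of some $v-a$, where $v\in\operatorname{conv}V$, $a\in\operatorname{conv}S$ and $\|v-a\|\ge\sigma$.

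Take for $v-a$ the last point of the polytope $\operatorname{conv}V-\operatorname{conv}S$ on the ray through $y-x$. Some linear form $\ell$ with $\ell(v-a)>0$ attains its maximum over this polytope there. Then $v$ lies in the face $G$ of $\operatorname{conv}V$ on which $\ell$ is largest. The point $a$ is a convex combination of members of $S$ at which $\ell$ equals $\ell(a)<\ell(v)$, and these lie outside $G$.

## 3. Description of the Algorithm and of the Count

We state the algorithm of [17] with its initial step counted as cycle 0.

*Step 0.* Put $j=0$, $E_0=\emptyset$, $p_0=0$.

*Step 1.* Stop if $\langle\eta_j,e\rangle\le0$ for all $e\in E$. Otherwise select $e_j^*\in E$ with $c_j\equiv\langle\eta_j,e_j^*\rangle>0$, and put $F=E_j\cup\{e_j^*\}$ and $Q=p_j$.

*Step 2.* Compute the point $P$ of $\operatorname{span}F$ nearest to $q$. Take the largest $\theta\in[0,1]$ for which $Q+\theta(P-Q)$ has nonnegative coefficients with respect to $F$. Replace $Q$ by this point, and delete from $F$ all members whose coefficient is zero.

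*Step 3.* If $\theta<1$, return to Step 2. Otherwise put $E_{j+1}=F$ and $p_{j+1}=Q$, increase $j$ by one, and return to Step 1.

Since $\eta_j\perp E_j$ and $c_j>0$, the set $F$ is independent. Every pass with $\theta<1$ deletes a generator. Thus each cycle is finite and each $E_j$ is a corral. By P1, the algorithm can stop only at $p$.

Suppose $T$ cycles have been completed. Call cycle $j<T$ *kept* if $e_j^*$ belongs to all of $E_{j+1},\dots,E_T$, and *discarded* otherwise. Exactly $|E_T|\le n$ cycles are kept, so the task is to count the others.

Let $U_j$ be the span of the generators adjoined in kept cycles before cycle $j$. We compare the error of approximating $q$ from $U_j$ with the error of $p_j$. Their ratio is 1 at $j=0$ and again at $j=T$. A discarded cycle improves $p_j$ and leaves $U_j$ alone, so it multiplies the ratio by at least $(1-\rho^2)^{-1/2}$. The main point is that a kept cycle can divide the ratio by at most $1/\rho$, however much progress it makes. Hence there are at most $\psi(\rho)$ discarded cycles for each kept one.

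## 4. The Number of Cycles

Fix a cycle $j$, and abbreviate
$$e=e_j^*,\qquad c=c_j,\qquad u=p_{j+1}-p_j,\qquad \delta=\|\eta_j\|^2-\|\eta_{j+1}\|^2.$$
The first lemma holds regardless of how many deletions occur in the cycle. The formulas for a single pass in its proof are of the kind used by Goldfarb and Idnani [9].

**Lemma 1.** *The generator $e$ belongs to $E_{j+1}$. If $\mu$ is its coefficient in $p_{j+1}$, and $h^*$ is its distance from the span of the other members of $E_{j+1}$, then*
$$\delta\ge (c/h^*)^2\ge c^2/\|e\|^2,\qquad \mu c\le\delta,\qquad\|u\|^2\le\delta.$$

*Proof.* Number the passes through Step 2 by $s=1,\dots,m$. Pass $s$ starts from $F_s$ and $Q_{s-1}$ and produces $Q_s$. Put $G_s=F_s\setminus\{e\}$ and $\gamma_s=\langle q-Q_s,e\rangle$. Let $z_s$ be the component of $e$ orthogonal to $\operatorname{span}G_s$, and put $h_s=\|z_s\|$. The sets $G_s$ decrease, so $0<h_1\le\dots\le h_m$.

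We claim that at the start of pass $s$ we have $e\in F_s$, $q-Q_{s-1}\perp G_s$ and $\gamma_{s-1}>0$. This is true for $s=1$, with $\gamma_0=c$. If it is true for $s$, then
$$P=Q_{s-1}+\gamma_{s-1}z_s/h_s^2.$$
The coefficient of $e$ increases toward $P$, and the other coefficients of $Q_{s-1}$ are positive. Therefore $\theta>0$. With $\mu_s=\theta\gamma_{s-1}/h_s^2>0$ we obtain
$$Q_s=Q_{s-1}+\mu_sz_s,\qquad \gamma_s=\gamma_{s-1}-h_s^2\mu_s=(1-\theta)\gamma_{s-1}.$$
So $q-Q_s\perp G_s$, and $e$ has the positive coefficient $\mu_1+\dots+\mu_s$. The claim follows by induction. Also $e\in E_{j+1}$, $\gamma_m=0$, $\mu=\sum\mu_s$ and $h_m\le h^*\le\|e\|$.

Pass $s$ lowers $\|q-Q\|^2$ by $2\gamma_{s-1}\mu_s-h_s^2\mu_s^2$. Thus
$$\delta=\sum_s(\gamma_{s-1}+\gamma_s)\mu_s=\sum_s\frac{\gamma_{s-1}^2-\gamma_s^2}{h_s^2}\ge(c/h^*)^2.$$
The first sum is twice the area under the polygonal graph through the points $(\mu_1+\dots+\mu_s,\gamma_s)$, $0\le s\le m$. Its slopes are $-h_s^2$, so the graph is concave and lies above the chord from $(0,c)$ to $(\mu,0)$. Hence $\delta\ge\mu c$.

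Finally, $\eta_j\perp E_j$ gives $\langle\eta_j,u\rangle=\mu c$. Therefore $\|u\|^2=2\mu c-\delta\le\delta$. ∎

To avoid division by zero, fix $\varepsilon>0$. For a subspace $U$ of the span of some corral, define
$$\Gamma(U)=\bigl(\operatorname{dist}(q,U)^2-d^2+\varepsilon\bigr)^{1/2}.$$
Write $b_j=\Gamma(\operatorname{span}E_j)=(g_j^2+\varepsilon)^{1/2}$. The next lemma describes a kept cycle.

**Lemma 2.** *Let $U$ be spanned by a subset of $E_j\cap E_{j+1}$. Put $W=U+\mathbb Re$ and $h=\operatorname{dist}(e,U)$. Then*
$$\frac{\Gamma(W)}{b_{j+1}}\ \ge\ \frac{c}{h\,b_j}\cdot\frac{\Gamma(U)}{b_j}.$$

*Proof.* Put $a=b_{j+1}$, $b=b_j$ and $w=\Gamma(W)$, so that $b^2=a^2+\delta$. Let $z$ be the component of $e$ orthogonal to $U$. The nearest point of $W$ to $q$ has the form $y=y_0+\lambda z$, where $y_0$ is the nearest point of $U$. Since $W\subset\operatorname{span}E_{j+1}$, the Pythagorean theorem gives
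$$\Gamma(U)^2=w^2+\lambda^2h^2,\qquad\|p_{j+1}-y\|^2=w^2-a^2.\tag{4}$$

The vector $u=\eta_j-\eta_{j+1}$ is orthogonal to $U$, and
$$\langle u,z\rangle=\langle u,e\rangle=c,\qquad\langle u,p_{j+1}\rangle=\langle\eta_j,p_{j+1}\rangle=\mu c.$$
The first relation and Lemma 1 give $c\le h\sqrt\delta\le hb$. Both relations together give
$$\lambda c=\langle u,y\rangle=\mu c-\langle u,p_{j+1}-y\rangle.$$
By Lemma 1, (4) and the Cauchy–Schwarz inequality,
$$|\lambda|c\le\sqrt\delta\left(\frac{\sqrt\delta}{a}\cdot a+\sqrt{w^2-a^2}\right)\le\sqrt\delta\left(\frac{\delta}{a^2}+1\right)^{1/2}w=\frac{\sqrt\delta\,bw}{a}.$$
Substitution in (4) yields
$$c^2\Gamma(U)^2\le h^2b^2w^2+\frac{h^2\delta b^2w^2}{a^2}=\frac{h^2b^4w^2}{a^2},$$
which is the assertion. ∎

Let $\operatorname{vol}E_T$ denote the square root of the Gram determinant of $E_T$. The following inequality requires no assumption on the selection rule.

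**Lemma 3.** *After any number $T\ge1$ of cycles,*
$$\prod_{j\ \mathrm{kept}}\frac{c_j}{g_j}\ \le\ \operatorname{vol}E_T\prod_{j\ \mathrm{discarded}}\frac{g_{j+1}}{g_j}.\tag{5}$$

*Proof.* Put $X_j=\Gamma(U_j)/b_j$, with $U_j$ as in Section 3. Since $U_0=\{0\}$ and $U_T=\operatorname{span}E_T$, we have $X_0=X_T=1$.

If cycle $j$ is discarded, then $U_{j+1}=U_j$, and so $X_{j+1}/X_j=b_j/b_{j+1}$. If it is kept, Lemma 2 with $U=U_j$ gives
$$\frac{X_{j+1}}{X_j}\ge\frac{c_j}{b_j\operatorname{dist}(e_j^*,U_j)}.$$
The product of the distances $\operatorname{dist}(e_j^*,U_j)$ over the kept cycles is $\operatorname{vol}E_T$. Multiply over all $j<T$ and let $\varepsilon\to0$. This is legitimate because $g_j>0$ for $j<T$, by P1. ∎

We can now state the main result.

**Theorem 2.** *Let $E\subset\mathbb R^n$ be any set, let $q\in\mathbb R^n$, and suppose the selections satisfy (1). Then after any number $T$ of cycles,*
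$$T\le|E_T|\,\bigl(1+\psi(\rho)\bigr).\tag{6}$$
*Consequently the algorithm stops, with $p$ expressed as a positive combination of $N^*\le n$ independent members of $E$, after at most $N^*(1+\psi(\rho))$ cycles. It solves at most $N^*(1+2\psi(\rho))$ linear systems.*

*Proof.* Let $k=|E_T|$. By (1) and Lemma 1, $g_{j+1}^2\le(1-\rho^2)g_j^2$ in every cycle. By (1) and Hadamard's inequality, the left side of (5) is at least $\rho^k\operatorname{vol}E_T$. Hence
$$\rho^k\le(1-\rho^2)^{(T-k)/2},$$
which is (6). As $k\le n$, the run is finite, and it ends at $p$.

Each pass through Step 2 ends a cycle or deletes a generator. A complete run has $T-N^*$ deletions, and so at most $2T-N^*$ passes. ∎

Properties P2 and P3 now give the following.

**Corollary 1.** *Let $\|e\|\le R$ on $E$, and suppose that $c_j\ge\alpha\sup_{e\in E}\langle\eta_j,e\rangle$ in every cycle, where $0<\alpha\le1$. Then Theorem 2 applies*

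*(a) with $\rho=\alpha/(RH)$, for every $q$, if $E$ is as in P2;*

*(b) with $\rho=\alpha r/R$, if $E$ and $q$ are as in P3.*

To derive (3), we use [8, Lemma 2.3]. It implies $\|v\|_\infty\le\kappa\|Av\|_1$ whenever $v$ is supported on independent columns, and so $H\le n^{3/2}\kappa$. If $v$ is a coordinate vector, then $(v,Av)$ has minimal support in the kernel of $(A\mid-I)$, and so $R\le\sqrt n\,\kappa$. Now (3) follows from (a) and (2).

In connection with (b), Dantzig [5] obtained exact representations of interior points from a different iteration, by solving $n+1$ perturbed problems with a known lower bound for the depth. Here neither device is needed.

Wolfe's algorithm for the polytope $\operatorname{conv}V$ consists of Steps 1–3 with affine hulls and convex coefficients in place of spans and nonnegative ones. It starts at a point $v_1\in V$. At the iterate $x$, it adjoins a point $v\in V$ maximizing $\langle q-x,v-x\rangle$, as long as this maximum is positive.

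**Corollary 2.** *Let the finite set $V\subset\mathbb R^n$ have diameter $\Delta>0$ and facial distance $\sigma$, and let $q$ be arbitrary. Let $v_1$ maximize $\langle q-x_0,v\rangle$ over $V$ for some $x_0\in\operatorname{conv}V$, or let it be a point of $V$ nearest to $q$. Then Wolfe's algorithm stops after at most $k(1+\psi(\sigma/\Delta))$ cycles, where $k\le n+1$ is the number of points in its final representation.*

*Proof.* Translate so that $q=0$, and put $\rho=\sigma/\Delta$. Let the iterates be $x_1=v_1,\dots,x_T=x^*$, so that there are $T-1$ cycles. We may assume $T\ge2$. Put
$$G_j=(\|x_j\|^2-\|x^*\|^2)^{1/2},\qquad C_j=\max_{v\in V}\langle x_j,x_j-v\rangle.$$
For the first choice of $v_1$,
$$G_1^2=2\langle x_0,v_1-x^*\rangle+\|v_1-x_0\|^2-\|x^*-x_0\|^2\le\Delta^2.$$
The second choice can only make $G_1$ smaller. Hence $G_j\le\Delta$ for all $j$.

For $j<T$, apply P4 to $x=x_j$, $y=x^*$ and the current set of points. Since $\langle x_j,a\rangle=\|x_j\|^2$, the computation in P1 gives
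$$C_j\ge\langle x_j,a-v\rangle\ge\sigma\,\frac{\langle x_j,x_j-x^*\rangle}{\|x_j-x^*\|}\ge\sigma G_j.$$

We pass to a cone by the usual homogenization ([12, Chapter 23]; see also [7]). For $t>0$, take the generators $(v,t)$, the target $(0,t)$, and $e_0^*=(v_1,t)$. If $y$ is the point of least norm in an affine hull, then the nearest point to the target in the corresponding span is $\tau(y,t)$, with $\tau=t^2/(t^2+\|y\|^2)$. Central projection preserves segments and the signs of coefficients. Thus, for every $t$, Wolfe's run corresponds to a run of $T$ cycles in the cone, with $p_j=\tau_j(x_j,t)$ and $c_j=\tau_jC_j$ for $j\ge1$. As $t\to\infty$, we have $\tau_j\to1$ and $g_j\to G_j$ for $j\ge1$, while
$$c_0=t^2,\qquad g_0\sim t,\qquad\operatorname{vol}E_T\le(1+o(1))\,t\,\Delta^{k-1}.$$

Let $1\le j<T$. If $|E_{j+1}|\ge2$, then $h^*\le\Delta$ in Lemma 1, and in the limit $G_j^2-G_{j+1}^2\ge C_j^2/\Delta^2$. If $|E_{j+1}|=1$, then $\mu=\tau_{j+1}\to1$, and Lemma 1 gives $G_j^2-G_{j+1}^2\ge C_j\ge\rho G_j^2$. In both cases $G_{j+1}^2\le(1-\rho^2)G_j^2$.

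Now let $t\to\infty$ in (5). If cycle 0 is kept, we obtain $\rho^{k-1}\le(1-\rho^2)^{(T-k)/2}$. If it is discarded, we use $G_1\le\Delta$ and obtain $\rho^k\le(1-\rho^2)^{(T-k-1)/2}$. Either inequality gives $T-1\le k(1+\psi(\rho))$. ∎

For example, suppose $V\subset\{0,1\}^n$ and $\operatorname{conv}V$ is defined by inequalities with coefficients $0,\pm1$ and integer right sides. Matroid and matching polytopes are of this kind. A face is cut out by at most $n$ of the inequalities. Their sum has a normal of length at most $n^{3/2}$, and it has slack at least 1 at the points of $V$ off the face. Hence $\sigma/\Delta\ge n^{-2}$. With either start, Wolfe's algorithm therefore projects every real $q$ exactly within $(n+1)(1+4n^4\ln n)$ cycles, although $V$ may have exponentially many points.

## 5. The Positive Linear Approximation Problem

Let $\omega$ be a positive measure on a set $D$. Let $\varphi_1,\dots,\varphi_n$ be real integrable functions, linearly independent in $L^1(\omega)$, with span $\Phi$. We seek a Tchakaloff representation
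$$\int_Df\,d\omega=\sum_{i=1}^{N^*}\lambda_if(x_i)\quad(f\in\Phi),\qquad\lambda_i>0,\quad N^*\le n.\tag{7}$$
As in [17], put $e(x)=(\varphi_1(x),\dots,\varphi_n(x))^T$ and $M=\int e\,d\omega$, and run the algorithm with $q=M$ and $E=\{e(x):x\in D\}$.

In [17], the domain is compact, the functions are continuous and satisfy the Krein condition, and termination is secured by searching a dense sequence in a fixed order. We need none of these assumptions, and we obtain a count. The count is of cycles. It does not include the cost of searching $D$ in Step 1. For constructions of exact positive rules by random sampling, see [1] and [15].

Measure the condition of the basis by
$$\chi=J/m,\qquad J=\int\|e\|\,d\omega,\qquad m=\min_{\|u\|=1}\int|\langle u,e\rangle|\,d\omega>0.$$
Call $x$ *$\rho$-acceptable* in cycle $j$ if $\langle\eta_j,e(x)\rangle>\rho\|\eta_j\|\,\|e(x)\|$. Since $g_j\le\|\eta_j\|$, acceptable points satisfy (1).

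**Lemma 4.** *If $\eta_j\ne0$ and no point is $\rho$-acceptable, then $\int|\langle\eta_j,e\rangle|\,d\omega<2\rho\|\eta_j\|J$.*

*Proof.* Use $|t|=2\max(t,0)-t$ and $\int\langle\eta_j,e\rangle\,d\omega=\langle\eta_j,M\rangle=\|\eta_j\|^2>0$. ∎

A poor basis can be improved during the run. A *stretch* replaces $e(x)$ and $M$ by their images under $I+\eta_j\eta_j^T/\|\eta_j\|^2$. This change of basis fixes $E_j$ and $p_j$ and doubles $\eta_j$, so the run continues from the same corral. Betke [2] combined rescaling with a variant of Wolfe's algorithm. The particular stretch used here, and the idea of counting stretches by volume, are taken from Dadush, Végh and Zambelli [4, Section 2].

**Theorem 3.** *Under the assumptions of this section, the following hold.*

*(a) While $\eta_j\ne0$, there is a $1/(2\chi)$-acceptable point. If such points are always selected, the algorithm yields (7) within $N^*(1+8\chi^2\ln2\chi)$ cycles.*

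*(b) The space $\Phi$ has a basis with $\chi\le n$. In that basis, the bound in (a) is at most $n+8n^3\ln2n$.*

*(c) In any basis, proceed as follows while $\eta_j\neq0$: select a $1/(6n)$-acceptable point if there is one, and stretch otherwise. Then (7) is reached after at most $3n\ln\chi$ stretches and $n+72n^3\ln(6n\chi^2)$ cycles.*

*Proof.* (a) If no point were acceptable, Lemma 4 would give $m<J/\chi=m$. So the run can stop only with $\eta_j=0$, and Theorem 2 bounds its length.

(b) We use the basis of Lewis [13]. The function $\int\|Ae\|\,d\omega-\ln\det A$ attains a minimum over the $n\times n$ matrices with $\det A>0$, because its first term is a norm in $A$. Change the basis so that the minimum occurs at $A=I$. Differentiation gives
$$\int ee^T/\|e\|\,d\omega=I,$$
the integrand being zero where $e=0$. Taking traces, we find $J=n$. For a unit vector $u$,
$$\int|\langle u,e\rangle|\,d\omega\ge\int\langle u,e\rangle^2/\|e\|\,d\omega=1.$$
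Hence $\chi\le n$.

(c) Put $\rho=1/(6n)$. By Lemma 4 and the triangle inequality, a stretch multiplies the current value of $\int\|e\|\,d\omega$ by at most $1+1/(3n)$. Let $A$ be the product of the first $S$ stretches. In terms of the original basis, $\int\|Ae\|\,d\omega\ge m\|A\|$. Therefore
$$2^S=\det A\le\|A\|^n\le\chi^n\exp(S/3).$$
Since $\frac13<\frac12\ln2$, it follows that $S\ln2\le2n\ln\chi$. In particular $S\le3n\ln\chi$.

Now repeat the proof of Lemma 3, measuring everything in the current basis. By (a) we have $d=0$, and so
$$X_j^2=1+\frac{\operatorname{dist}(p_j,U_j)^2}{\|\eta_j\|^2+\varepsilon}.$$
A stretch fixes $p_j$ and $U_j$, so it divides $X_j$ by at most 2. The cycles are estimated as before, using $\operatorname{dist}(e_j^*,U_j)\le\|e_j^*\|$. With $k=|E_T|$ and $\varepsilon\to0$, we get
$$2^{-S}\rho^k\le(1-\rho^2)^{(T-k)/2}.$$
Thus $T-k\le2\rho^{-2}(S\ln2+n\ln6n)\le72n^3\ln(6n\chi^2)$. ∎

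For instance, let $\omega$ be a probability measure and let the $\varphi_i$ be orthonormal, with $\sum\varphi_i^2\le\Lambda$ on $D$. Then $J\le\sqrt n$ and $m\ge\Lambda^{-1/2}$, so $\chi^2\le n\Lambda$.

## 6. Examples

Some condition on the selections is necessary for infinite $E$. In the plane, take $q=(0,1)$ and the generators $e(t)=(\sin t,\cos t)$, $|t|\le1$, and select $e_j^*=e(2^{-j})$. Each generator displaces its predecessor, and the run never ends, although $q$ is interior to $K$. Here $c_j\ge\frac12\|\eta_j\|^2$. Thus a threshold quadratic in $\|\eta_j\|$, of the type in [17, Theorem 3], does not by itself ensure termination.

We turn to sharpness. Let $T(n,\rho)$ be the greatest number of cycles in a run satisfying (1), over all finite $E\subset\mathbb R^n$ and all $q$.

**Theorem 4.** *For $0<\rho<1$ and $\psi=\psi(\rho)$,*
$$(n-\lceil\psi\rceil)\lceil\psi\rceil\le T(n,\rho)\le n(1+\psi).$$
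*Moreover, as $\rho\to0$ and $n/\ln(1/\rho)\to\infty$,*
$$T(n,\rho)=(2+o(1))\,n\rho^{-2}\ln(1/\rho).$$

*Proof.* The upper bounds come from Theorem 2. For the lower bounds, we first construct runs in the Hilbert space $L^2((0,\infty),\exp(-x)\,dx)$, with $q\equiv1$. The generators are indicators of intervals. Each corral is a partition of some $(0,s)$ into intervals, and its residual is the indicator of $(s,\infty)$.

Let $\ell$ be the total length of the last few intervals, possibly none, and let $t>0$. The *move* $(\ell,t)$ adjoins the indicator of $(s-\ell,s+t)$. In Step 2, $P$ is the indicator of $(0,s+t)$. Its coefficients are 0 on the covered intervals and 1 on the rest, so the new interval replaces those which it covers. Direct integration gives
$$\frac{\langle\eta_j,e_j^*\rangle^2}{\|\eta_j\|^2\|e_j^*\|^2}=\frac{(1-\exp(-t))^2}{\exp(\ell)-\exp(-t)}.\tag{8}$$
Call the move *admissible* if (8) is at least $\rho^2$. The *plain move* $(0,t_0)$, with $t_0=-\ln(1-\rho^2)$, is admissible.

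A finite sequence of admissible moves can be copied into $\mathbb R^n$, provided at most $n-2$ intervals are present before each move. Indeed, a linear isometry from $\operatorname{span}(E_j\cup\{q\})$ into $\mathbb R^n$ extends to the span enlarged by $e_j^*$, and then restricts to $\operatorname{span}(E_{j+1}\cup\{q\})$. Let $E$ consist of the images of the $e_j^*$ and of the last residual. Then $d=0$, and one more cycle, adjoining that residual, completes a run satisfying (1).

For the first lower bound, put $m=\lceil\psi\rceil-1$. A round consists of $m$ plain moves followed by the move $(mt_0,t)$. This last move is admissible for large $t$, since (8) tends to $(1-\rho^2)^m>\rho^2$. Each round has $m+1$ cycles and leaves one new interval. There is room for $n-m-1$ rounds, which proves the bound.

For the second lower bound, we merge intervals in stages in order to save room. Fix an integer $B\ge9$, let $\rho\le1/10$, and put $\lambda=\ln(1/\rho)$. An interval of level 0 is made by a plain move and has length $\ell_0=t_0\ge\rho^2$. If $B\ell_i\le1$, an interval of level $i+1$ is made by forming $B$ intervals of level $i$ and then using the move
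$$\ell=B\ell_i,\qquad t=3\rho\sqrt\ell.$$
Here $t\le\ell\le1$, so (8) is at least
$$\frac{(0.63\,t)^2}{2\sinh\ell}\ge\frac{(0.63\,t)^2}{2.36\,\ell}>\rho^2.$$
Since $\ell_i\ge B^i\rho^2$, we have $\ell_{i+1}\le B\ell_i(1+3B^{-(i+1)/2})$. Therefore
$$\ell_i\le C_BB^it_0,\qquad C_B=\exp\bigl(3/(\sqrt B-1)\bigr).$$

Let $r$ be the first index with $B\ell_r>1$. Then $1/B<\ell_r\le2$ and $B^r\rho^2\le1$, so $r\le\lambda$. A round now forms $k=\lfloor(2\lambda-1)/\ell_r\rfloor$ intervals of level $r$ and merges them by the move $(k\ell_r,1)$. For this move, (8) is at least $0.63^2\exp(1-2\lambda)>\rho^2$.

The round contains at least $kB^r\ge(2\lambda-3)/(C_Bt_0)$ cycles. It holds at most $k+rB\le3B\lambda$ new intervals at any time, and it leaves one. Consequently
$$T(n,\rho)\ge(n-2-3B\lambda)\,\frac{2\lambda-3}{C_Bt_0}.$$
In the stated limit, the right side is asymptotic to $2n\lambda\rho^{-2}/C_B$. Finally, $C_B\to1$ as $B\to\infty$. ∎

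The last example shows that the greedy rule does not escape the factor $n$ or the logarithm.

**Theorem 5.** *Let $0<\rho\le\frac12$, $m=\lfloor\psi(\rho)\rfloor$ and $n\ge m+2$. There are a point $q$ and a compact subset $E$ of the unit ball of $\mathbb R^n$, whose convex hull contains the ball of radius $\rho/3$ about the origin, for which the greedy rule takes $\lfloor(n-m)/2\rfloor(m+2)$ cycles. For $n\ge2m+2$, this is within an absolute constant factor of the bound $n(1+\psi(\rho/3))$ given by Corollary 1(b).*

*Proof.* We first construct one block. Take orthonormal vectors $u_1,\dots,u_m,v,w$, and put
$$a_i=\rho(1-\rho^2)^{(i-1)/2},\qquad\epsilon=(1-\rho^2)^{m/2}\in[\rho,1),\qquad z=\sum_ia_iu_i+\epsilon v.$$
Then $\|z\|=1$. The target is $q_0=z+\epsilon w$, and the generators are
$$u_1,\dots,u_m,\qquad f=\tfrac12\rho(z+w),\qquad f'=-w.$$

Suppose the corral is $\{u_1,\dots,u_j\}$ with $0\le j<m$, and put $t=(1-\rho^2)^{j/2}>\epsilon$. Then
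$$\eta=\sum_{i>j}a_iu_i+\epsilon(v+w),\qquad\|\eta\|^2\le2t^2,\qquad\langle\eta,z\rangle=t^2.$$
We have $\langle\eta,u_{j+1}\rangle=\rho t$, whereas $\langle\eta,f\rangle=\frac12\rho(t^2+\epsilon)<\rho t$ and $\langle\eta,f'\rangle<0$. So $u_{j+1}$ enters.

After $m$ cycles, $\eta=\epsilon(v+w)$, and $f$ enters with scalar product $\frac12\rho(\epsilon+\epsilon^2)$. With $\beta=(\epsilon+\epsilon^2)/(1+\epsilon^2)\in(0,1)$, the new point and residual are
$$\beta(z+w)+(1-\beta)\sum_ia_iu_i,\qquad\eta=\epsilon(1-\beta)(v-\epsilon w).$$
Next $f'$ enters, with $\langle\eta,f'\rangle=\epsilon\|\eta\|/\sqrt{1+\epsilon^2}$. Since $q_0=(2/\rho)f+(1-\epsilon)f'$, all the $u_i$ are deleted and the block is finished.

In each of these $m+2$ cycles, the maximizer is unique, the maximum $c$ exceeds $\rho\|\eta\|/3$, and $\langle\eta,z\rangle>0$.

Let $Z=\operatorname{span}\{z,w\}$, and let $Y$ be its orthogonal complement in the block, so that $\dim Y=m$. The generators $f,f'$ have no component in $Y$. The component of $u_i$ in $Y$ is $u_i-a_iz$, and in every cycle
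$$\langle\eta,u_i-a_iz\rangle<\langle\eta,u_i\rangle\le c.\tag{9}$$

Now let $k=\lfloor(n-m)/2\rfloor$, and choose mutually orthogonal subspaces $Y,Z_1,\dots,Z_k$ of $\mathbb R^n$ with $\dim Z_b=2$. Place the $b$th copy of the block in $Y\oplus Z_b$, using the same identification of $Y$ for all copies. Let $E$ consist of the generators of all the copies, together with the sphere of radius $\rho/3$. Put $q=\sum_b\zeta^{b-1}q_0^{(b)}$, where $q_0^{(b)}\in Z_b$ is the target of the $b$th copy and $\zeta>0$.

Suppose copies $1,\dots,b-1$ are finished and copy $b$ is in progress. The generators retained from the finished copies span $Z_1\oplus\dots\oplus Z_{b-1}$. This space is orthogonal to copy $b$, so their coefficients do not change. The residual is $\zeta^{b-1}(\eta+\xi)$, where $\eta$ is the residual within copy $b$, and $\xi=O(\zeta)$ lies in $Z_{b+1}\oplus\dots\oplus Z_k$.

A generator from another copy meets $\eta$ only through its component in $Y$, so its scalar product with $\eta$ is less than $c$, by (9). The maximum over the sphere is also less than $c$. These finitely many strict inequalities, and those within the block, persist for $\eta+\xi$ when $\zeta$ is small. The greedy rule therefore runs through the $k$ copies in order, spending $m+2$ cycles on each.

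For $n\ge2m+2$, the total is at least $n\psi(\rho)/4$. Both $\psi(\rho)$ and $1+\psi(\rho/3)$ are of order $\rho^{-2}\ln(1/\rho)$ for $\rho\le\frac12$, which gives the last assertion. ∎
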